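# A small-world law for gossip-like reactive power flow control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the compensators of a microgrid should choose their partners in the pairwise gossip algorithm of Bolognani and Zampieri, when each knows only its own effective resistances to the others. We use the linearized model, with exact measurements and no operating limits, on an arbitrary radial or meshed grid with $N$ compensators. With full knowledge of the grid, the best mean-square rate for independently drawn pairs is $1-1/(N-1)$.

We prove that calling the $k$-th nearest compensator with probability proportional to $1/k$ is slower than this by a factor of at most $2^{\sqrt{2\log_2 N}}\,O(\log^4N)$, on every grid. If all compensators call equally often, no rule based on the caller's own resistances has a better worst case, up to logarithmic factors, even on radial grids.

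We then show that one run of the same algorithm, with biased voltage readings, tells each compensator how often to call. This reduces the factor to $O(\log^2N)$ on every grid. The run fails with probability at most $\delta$ and takes $N^{1+o(1)}\log(2\kappa/\delta)$ exchanges, where $\kappa$ bounds the ratio between the largest and smallest effective resistance.

## 1 Introduction

The speed of a gossip algorithm depends on who talks to whom. When the agents are also coupled through a physical system, a good choice of partners depends on that system, of which each agent sees only a small part.

Bolognani and Zampieri [3] met this issue in reactive power compensation. In their algorithm, a small group of compensators reads its voltages and redistributes its injections so as to minimize the line losses. On a line feeder, pairing neighbors is far faster than pairing agents uniformly at random. Average consensus is an instance of the same algorithm, and there long-range pairs are very helpful [5, 9]. They pointed out this contrast and left open the design of the communication graph.

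Their later paper [4] shows that cooperation among electrical neighbors gives the best performance on radial grids. That design uses the grid topology. For consensus and for separable costs, the probabilities can be optimized by semidefinite programming [5, 15]. General bounds for two-coordinate descent involve a condition number [16], which here can be arbitrarily large.

We ask whether a single rule, applied by each agent to its own electrical distances, can be nearly optimal on all grids. We consider pairwise exchanges in the linearized model, with exact data and no operating limits. The *slowdown* of a strategy compares it with the best independent sampling of pairs that full knowledge of the grid allows. In the *harmonic rule*, an agent calls its $k$-th nearest agent with probability proportional to $1/k$. Writing $S=2^{\sqrt{2\log_2N}}$, we prove the following.

- If all agents call equally often, the harmonic rule has slowdown $O(S\log^4N)=N^{o(1)}$ for every topology, all resistances and every placement of the agents (Theorem 7).
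- Under the same condition, every rule that uses only the caller's own distances has slowdown $\Omega(S/\sqrt{\log N})$ on some radial grid (Theorem 8). The law $k^{-\alpha}$ has worst-case slowdown $N^{|\alpha-1|+o(1)}$ (Corollary 10).
- One coordinated run of the harmonic rule, with constant demands, gives each agent a calling frequency. With high probability the slowdown is then $O(\log^2N)$ (Theorem 11), and a fixed graph with $O(N\log^3N)$ links suffices (Corollary 12).

The harmonic law comes from small-world routing [12], where its rank-based form was introduced in [14]. The guarantees for rank-based routing [13] and spatial gossip [11] concern the delivery of messages, and assume structure such as low dimension or a tree metric. Bounds of the form $2^{(\log N)^{1/2+o(1)}}$ are known for decentralized search in arbitrary augmented graphs [10]. What we need is different: a spectral inequality valid for every resistive network. We prove it by combining the classical ball-growing argument [1] with the level sets of electrical potentials.

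Sampling edges by conductance times effective resistance is due to Spielman and Srivastava [17]. Can et al. [6] use the corresponding clock rates, computed on the communication graph, for consensus. Our calibration finds these rates for the reduced physical network, although no agent knows that network's edges.

Sections 2 and 3 describe the model and the rules. Section 4 collects the estimates, which Section 5 uses to bound the rate. Section 6 treats the calibration, and Section 7 concludes.

## 2 Problem description

The grid is a finite connected graph whose lines have positive resistances. Among its nodes, $N\ge4$ are *agents*, with controllable injections $q\in\mathbb R^N$. The other nodes are *passive* and have fixed injections. All injections sum to zero.

The cost $F(q)$ is half the energy of the resulting electrical flow. On a tree this is the cost of [3], up to the factor $1/2$. On a meshed grid it is the linearized model of [4] for lines with a common impedance angle.

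Let $L$ be the Schur complement of the grid Laplacian onto the agents. It is the Laplacian of a connected graph with weights $w_{ij}\ge0$, where $w_{ii}=0$. It preserves the effective resistances between agents [8], so these are
$$r_{ij}=(e_i-e_j)^TL^\sharp(e_i-e_j),$$
where $\sharp$ denotes the pseudoinverse.

Let $q^*$ be the optimal injection and $x=q-q^*$. Then $\mathbf 1^Tx=0$, and the excess cost is $V(x)=\frac12x^TL^\sharp x$. As in [3], the voltage readings give $u=L^\sharp x$ up to a common additive constant. We take these readings to be exact. Thus $x=Lu$ and
$$2V(x)=\mathcal E(u):=\sum_{i<j}w_{ij}(u_i-u_j)^2 .$$

In an *exchange*, two agents $i,j$ minimize the cost while all other injections stay fixed:
$$x\leftarrow x-\frac{u_i-u_j}{r_{ij}}\,(e_i-e_j).\tag{1}$$
This lowers $\mathcal E$ by the *gain*
$$g_{ij}=\frac{(u_i-u_j)^2}{r_{ij}} .$$

Throughout, $\log$ has base 2, $\ell=\lceil\log N\rceil\ge2$, and $S=2^{\sqrt{2\log N}}$.

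## 3 Choice of the pairs

A *strategy* is a probability distribution $p$ on ordered pairs $(i,j)$ of distinct agents, where $i$ is the caller. Pairs are drawn independently from $p$. This can be implemented by giving each agent a Poisson clock with rate proportional to $\sum_jp_{ij}$. The clocks are *equal* if this sum is $1/N$ for every $i$.

Following [3], we measure performance by
$$R=\sup_{x(0)}\ \limsup_{t\to\infty}\ \big(\mathbb E\,V(x(t))\big)^{1/t}.$$
We also set
$$\gamma=\min_{u\text{ nonconstant}}\frac{\sum_{i\ne j}p_{ij}g_{ij}}{\mathcal E(u)} .$$
The bound $R\le1-\gamma$ below is the bound $R\le\beta$ of [3]. We include a proof of these standard estimates for completeness.

**Proposition 1.** *Every strategy satisfies $\mathbb E\,V(x(t))\le(1-\gamma)^tV(x(0))$ and*
$$\gamma\le1-R\le\min\Big\{2\gamma,\ \frac1{N-1}\Big\}.$$

*Proof.* The vector $z=L^{1/2}u$ lies in $\mathbf 1^\perp$, a space of dimension $n=N-1$, and $\|z\|^2=2V$. An exchange applies to $z$ the orthogonal projection
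$$P=I-v_{ij}v_{ij}^T,\qquad v_{ij}=(L^\sharp)^{1/2}(e_i-e_j)/\sqrt{r_{ij}} .$$
Since $g_{ij}=(v_{ij}^Tz)^2$, the largest eigenvalue of $\mathbb EP$ on this space is $1-\gamma$. This gives the first claim and $R\le1-\gamma$.

If $z(0)$ is a corresponding eigenvector, then $\mathbb E\|z(t)\|^2\ge\|\mathbb Ez(t)\|^2=(1-\gamma)^{2t}\|z(0)\|^2$. Hence $R\ge1-2\gamma$.

Finally, $\mathcal L(X)=\mathbb E[PXP]$ is self-adjoint and positive semidefinite for the trace inner product, and $\langle I,\mathcal LI\rangle=n-1$. Jensen's inequality gives $\langle I,\mathcal L^tI\rangle\ge n(1-1/n)^t$. The left side is the sum of $\mathbb E\|z(t)\|^2$ over an orthonormal basis of initial states. Therefore $R\ge1-1/n$. □

We define the *slowdown* of a strategy as
$$\frac1{(N-1)(1-R)}\in[1,\infty].$$
Proposition 3 will show that the value 1 is attainable on every grid.

To perform (1), an agent needs its resistance to its partner. An agent that may call anyone therefore already needs the list $(r_{ij})_{j\ne i}$. A *local rule* uses nothing else: the clocks are equal, and the distribution of the partner of $i$ is an arbitrary function of the label $i$ and of this labeled list.

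In the *harmonic rule*, the caller sorts the other agents by increasing $r_{ij}$, breaking ties in any fixed way. It calls the $k$-th with probability $1/(kH)$, where $H=\sum_{k<N}1/k\le\ell$. To analyze this rule, define
$$B(i,s)=\{y:r_{iy}\le s\},\qquad b_i(j)=|B(i,r_{ij})|,\qquad Q_i=\sum_{j\ne i}\frac{g_{ij}}{b_i(j)} .$$
Balls contain agents only, and they include their centers. The rank of $j$ in the list of $i$ is at most $b_i(j)$. Consequently
$$\mathbb E[\text{gain}\mid i\text{ calls}]\ge\frac{Q_i}{\ell},\qquad\sum_{j\ne i}\frac1{b_i(j)}\le\ell .\tag{2}$$

## 4 Preliminary results

For agents $h,i,j$, define
$$G^h_{ij}=(e_i-e_h)^TL^\sharp(e_j-e_h)=\tfrac12(r_{ih}+r_{jh}-r_{ij}).$$
For $j\ne h$, let $\varphi^h_j(i)=G^h_{ij}/r_{jh}$. This is the potential at $i$ when $j$ is held at 1 and $h$ at 0. By definition,
$$r_{ij}=r_{ih}+r_{jh}\big(1-2\varphi^h_j(i)\big).\tag{3}$$
We need three classical facts.

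**Lemma 2.**

*(a) $0\le G^h_{ij}\le\min\{r_{ih},r_{jh}\}$. In particular, $r$ is a metric.*

*(b) $\varphi^h_y(i)\ge\varphi^h_j(i)\,\varphi^h_y(j)$ for $j,y\ne h$.*

*(c) $\sum_iw_{ih}G^h_{ij}=1$ for $j\ne h$.*

*Proof.* The maximum principle gives $0\le\varphi^h_j\le1$, and (a) follows from the symmetry of $G^h$. The function $\varphi^h_y-\varphi^h_y(j)\varphi^h_j$ is harmonic outside $\{h,j,y\}$ and nonnegative on that set, which proves (b). Statement (c) is coordinate $h$ of the identity $LG^h_{\cdot j}=e_j-e_h$. □

Fix an agent $o$ and put $\pi_i(h)=w_{ih}G^i_{ho}\ge0$. We have $G^i_{ho}+G^h_{io}=r_{ih}$. Together with Lemma 2(c), this gives
$$\pi_i(h)+\pi_h(i)=w_{ih}r_{ih},\qquad\sum_h\pi_i(h)=\mathbb 1_{i\ne o},\qquad\mathcal E(u)=\sum_{i\ne h}\pi_i(h)g_{ih}.\tag{4}$$

Define the *resistance degree* of $h$ by
$$d_h=\sum_iw_{ih}r_{ih}.$$
The number $1-d_h/2$ is the resistance curvature of [7]. Lemma 2(a),(c) and (4) imply
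$$d_h\ge1,\qquad\sum_hd_h=2(N-1).\tag{5}$$
The second identity is Foster's theorem. The following benchmark is essentially a restatement of it.

**Proposition 3.** *On every grid, some strategy with equal clocks has slowdown 1.*

*Proof.* By (4), the strategy $p_{ih}=\pi_i(h)/(N-1)$ has expected gain exactly $\mathcal E(u)/(N-1)$. Its average over the $N$ choices of $o$ has the same property and has equal clocks. Apply Proposition 1. □

This strategy uses the weights $w_{ih}$, which depend on the whole matrix of effective resistances. The harmonic rule may call the pairs with large weights very rarely. We therefore compare two agents through partners that both of them call often.

**Lemma 4.** *Let $Y\subseteq B(i,s)\cap B(j,s')$ be nonempty, with $|B(i,s)|\le a|Y|$ and $|B(j,s')|\le a'|Y|$. Then*
$$(u_i-u_j)^2\le(a+a')(sQ_i+s'Q_j).$$

*Proof.* Every $y\in B(i,s)$ has $r_{iy}b_i(y)\le s|B(i,s)|$. Hence
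$$\frac1{|Y|}\sum_{y\in Y}(u_i-u_y)^2\le asQ_i ,$$
and likewise for $j$. The triangle inequality for the root mean square over $Y$ gives $|u_i-u_j|\le\sqrt{asQ_i}+\sqrt{a's'Q_j}$. Apply the Cauchy–Schwarz inequality. □

**Lemma 5.** *For every $u$, $\ \mathcal E(u)\le3\ell\sum_hd_hQ_h$.*

*Proof.* Fix $i\ne j$. Let $X_k=B(i,kr_{ij})$ for odd $k$ and $X_k=B(j,kr_{ij})$ for even $k$. These sets are increasing, and $|X_1|\ge2$.

Some $k\in\{1,\dots,\ell-1\}$ satisfies $|X_{k+1}|\le2|X_k|$, since otherwise $|X_\ell|>2^\ell\ge N$. Lemma 4 with $Y=X_k$ gives $g_{ij}\le3\ell(Q_i+Q_j)$. Multiply by $w_{ij}r_{ij}$ and sum over $i<j$. □

With equal clocks this estimate is not enough, because a hub $h$ can have $d_h=N-1$. We need to bound $(u_i-u_h)^2$ without relying on the calls made by $h$. For $i\ne h$ and integers $\tau\ge0$, consider the increasing sets
$$A_\tau(i,h)=\Big\{j\ne h:\ \varphi^h_j(i)\ge\frac{2^{-\tau}}{2\ell}\Big\}.$$
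Their members will call $h$ in place of $i$. The next lemma compares $i$ with such a substitute $j$. It is essential that the coefficient of $Q_j$ involves only $r_{jh}$, which may be much smaller than $r_{ij}$.

**Lemma 6.** *Let $i,j\ne h$, and suppose that $|A_0(i,h)|\le2|B(h,r_{jh})|$. Then*
$$(u_i-u_j)^2\le6(r_{ih}+2\ell r_{jh})Q_i+12\ell r_{jh}Q_j .$$

*Proof.* Let $s=r_{jh}$ and $Y_k=B(h,(2k-1)s)$. Since $|Y_1|\ge2$, some $k\in\{1,\dots,\ell-1\}$ satisfies $|Y_{k+1}|\le2|Y_k|$. Put $\sigma=(2k-1)s$. The triangle inequality gives
$$Y_k\subseteq B(j,\sigma+s)\subseteq Y_{k+1},\qquad Y_k\subseteq B(i,r_{ih}+\sigma).$$

Take $y\in B(i,r_{ih}+\sigma)$ outside $A_0(i,h)\cup\{h\}$. By (3), $r_{yh}(1-1/\ell)\le\sigma$, and so
$$r_{yh}\le\sigma+\frac{\sigma}{\ell-1}\le\sigma+2s .$$
Thus $B(i,r_{ih}+\sigma)\subseteq Y_{k+1}\cup A_0(i,h)$, and this set has at most $4|Y_k|$ elements. Apply Lemma 4 with $Y=Y_k$, $a=4$ and $a'=2$, and use $\sigma+s\le2\ell s$. □

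## 5 Rate of convergence

We can now prove the main result.

**Theorem 7.** *On every grid with $N\ge4$ agents, the harmonic rule with equal clocks satisfies*
$$1-R\ \ge\ \gamma\ \ge\ \frac1{256\,\ell^4\,S\,N}.$$

*Proof.* Let $T$ be the least positive integer with $T(T+1)/2\ge\log N$. Then $T\ge2$ and $2^T\le2S$. Put $K=\ell2^T$ and $Q=\sum_iQ_i$.

*Step 1: choice of the substitutes.* Fix $i\ne h$ and write $A_\tau=A_\tau(i,h)$. We have $i\in A_0$ and $|A_T|<N$. Since $\prod_{\tau=0}^{T-1}2^{T-\tau}\ge N$, there is $\tau\in\{0,\dots,T-1\}$ with
$$|A_{\tau+1}|<2^{T-\tau}|A_\tau| .\tag{6}$$
Let $U$ consist of the $\lceil|A_\tau|/2\rceil$ members of $A_\tau$ farthest from $h$. Every $j\in U$ has three properties.

First, $B(h,r_{jh})$ contains $j$ and all of $A_\tau\setminus U$. It therefore has at least $|A_\tau|/2\ge|A_0|/2$ elements, and Lemma 6 applies.

Second, Lemma 2(a) gives
$$r_{jh}=\frac{G^h_{ij}}{\varphi^h_j(i)}\le2\ell\,2^\tau r_{ih}\le Kr_{ih}.\tag{7}$$

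Third, $h$ is not too far down the list of $j$. Indeed, let $y\ne h$ lie in $B(j,r_{jh})$. Then $\varphi^h_y(j)\ge1/2$ by (3), so $y\in A_{\tau+1}$ by Lemma 2(b). Both sides of (6) are integers, and hence
$$b_j(h)\le|A_{\tau+1}|+1\le2^{T-\tau}|A_\tau| .$$
Using $2^{-\tau}\le2\ell\varphi^h_j(i)$, we obtain
$$\frac{r_{jh}}{|U|}\le\frac{2\cdot2^{T-\tau}\,r_{jh}}{b_j(h)}\le\frac{4K\,G^h_{ij}}{b_j(h)} .\tag{8}$$

*Step 2: a bound for one pair.* For $j\in U$, Lemma 6 and (7) give
$$\begin{aligned}(u_i-u_h)^2&\le2(u_i-u_j)^2+2r_{jh}g_{jh}\\&\le12(1+2\ell K)\,r_{ih}Q_i+r_{jh}\,(24\ell Q_j+2g_{jh}).\end{aligned}$$
Average over $j\in U$ and use (8). All terms are nonnegative, so the sum may be extended to every $j\ne h$:
$$(u_i-u_h)^2\le12(1+2\ell K)\,r_{ih}Q_i+4K\sum_{j\ne h}G^h_{ij}\,\frac{24\ell Q_j+2g_{jh}}{b_j(h)} .\tag{9}$$

*Step 3: summation.* Multiply (9) by $\pi_i(h)/r_{ih}$ and sum over all ordered pairs $i\ne h$. By (4), the left side becomes $\mathcal E(u)$, and the first term on the right contributes at most $12(1+2\ell K)Q$.

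In the second term, use $\pi_i(h)/r_{ih}\le w_{ih}$. The sum over $i$ is then $\sum_iw_{ih}G^h_{ij}=1$, by Lemma 2(c). In other words, conservation of current prevents any substitute from being overused. With (2), we get
$$\begin{aligned}\mathcal E(u)&\le12(1+2\ell K)Q+4K\sum_j\sum_{h\ne j}\frac{24\ell Q_j+2g_{jh}}{b_j(h)}\\&\le\big(12+24\ell K+96\ell^2K+8K\big)Q\\&\le128\,\ell^2K\,Q\ \le\ 256\,\ell^3S\,Q .\end{aligned}$$
By (2), the expected gain with equal clocks is at least $Q/(\ell N)$. This proves the bound on $\gamma$, and Proposition 1 gives the bound on $R$. □

With equal clocks, Lemma 5 also gives $\gamma\ge1/(3\ell^2N\max_hd_h)$. On a line feeder with any spacing, $d_h\le2$. The same holds for average consensus, which corresponds to a star with equal lines and a passive center. The harmonic rule thus has slowdown $O(\log^2N)$ in both of the cases contrasted in [3].

### 5.1 A matching bound for all local rules

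The factor $S$, including the constant 2 under the square root, cannot be improved.

**Theorem 8.** *For every $N\ge9$ and every local rule, there is a radial grid with $N$ agents on which*
$$1-R\le\frac{60\sqrt{\log N}}{S\,N}.$$

*Proof.* Let $T=\lfloor\sqrt{2\log N}-3/2\rfloor\ge1$, so that $2^{(T+1)(T+2)/2}\le N$. Define $n_0=1$ and $n_{\tau+1}=2^{T-\tau}n_\tau$ for $0\le\tau<T$.

The grid has one agent $h$ at its center, from which $2^T$ legs depart. Each leg is a path through passive nodes $v_0,\dots,v_{T-1}$, where $v_\tau$ is at resistance $a_\tau=2^\tau+1$ from $h$. Each leg carries $T+1$ layers of agents:

- for $\tau<T$, layer $\tau$ has $n_\tau$ agents, each joined to $v_\tau$ by a line of resistance 1;
- layer $T$ has $n_T$ agents, each joined to $v_{T-1}$ by a line of resistance $a_{T-1}$.

The number of agents is at most $1+2^T(2n_T-1)\le2^{(T+1)(T+2)/2}$. Enlarge layer $T$ of one leg until there are exactly $N$.

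No agent can single out $h$ by its distance. An agent in layer $\tau<T$ is at distance $1+a_\tau$ both from $h$ and from every agent in the next layer of its leg. An agent in layer $T$ is at distance $2a_{T-1}$ both from $h$ and from every other agent in that layer of its leg.

Assign the labels uniformly at random. If $j$ and $h$ are equidistant from $i$, exchanging their labels leaves the data of $i$ unchanged. On average over the labelings, $i$ therefore calls $j$ and $h$ with the same probability. So the averaged probabilities of calling $h$, summed over one layer of one leg, are at most $n_\tau/n_{\tau+1}=2^{\tau-T}$ for $\tau<T$, and at most 1 for $\tau=T$.

Take $u=e_h$. Only pairs containing $h$ have a positive gain, and $g_{ih}=1/r_{ih}\le2^{-\tau}$ for $i$ in layer $\tau$. A call made by $h$ itself gains at most 1. Hence, for some labeling,
$$N\sum_{i\ne j}p_{ij}g_{ij}\le1+2^T\sum_{\tau=0}^T2^{\tau-T}2^{-\tau}=T+2 .$$

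On the other hand, $\mathcal E(e_h)$ is the conductance between $h$ and all the other agents shorted together. There are $2^T$ edge-disjoint paths of resistance 3 from $h$ to agents of layer 0, so $\mathcal E(e_h)\ge2^T/3$. Proposition 1 gives
$$1-R\le2\gamma\le\frac{6(T+2)}{2^TN}.$$
Finally, $2^T\ge2^{-5/2}S$ and $T+2\le1.7\sqrt{\log N}$. □

By Theorems 7 and 8, the least worst-case slowdown of a local rule is
$$2^{\sqrt{2\log N}\,\pm\,O(\log\log N)} .$$
This holds whether the worst case is taken over all grids or over radial grids only.

### 5.2 Other rank laws

Suppose that every agent calls its $k$-th nearest agent with probability $f(k)$, for a given distribution $f$ on $\{1,\dots,N-1\}$.

**Proposition 9.** *Let $1\le k\le N/2$ and $m_k=f(k)+\dots+f(2k-1)$. The supremum of the slowdown over radial grids with $N$ agents is at least $1/(16m_k)$, even if the clocks are chosen with full knowledge of the grid.*

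*Proof.* Form $\lfloor N/2k\rfloor$ groups of $2k$ agents. Each group has a passive center, joined by lines of resistance $1/k$ to two further passive nodes. Each of those two nodes carries $k$ agents on unit lines. Join all group centers and all leftover agents to one passive node by lines of resistance $\Lambda>2$.

Let $u$ be $+1$ on one half of every group, $-1$ on the other half, and 0 on the leftover agents. Each group has energy $k$, so $\mathcal E(u)\ge N/4$.

A call within a half gains nothing. A call to the other half of the group has probability $m_k$ and gains at most 2. Any other call gains at most $2/\Lambda$. Therefore $1-R\le2\gamma\le16(m_k+1/\Lambda)/N$. Let $\Lambda\to\infty$. □

**Corollary 10.**

*(a) For fixed $\alpha\ge0$ and equal clocks, the law $f(k)\propto k^{-\alpha}$ has worst-case slowdown $N^{|\alpha-1|+o(1)}$.*

*(b) Every law $f$, with any choice of clocks, has worst-case slowdown at least $\lfloor\log N\rfloor/16$.*

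*Proof.* For (a), the ratio between $f$ and the harmonic law varies with $k$ by a factor of at most $N^{|\alpha-1|}$, and it is at least 1 for some $k$. It is therefore at least $N^{-|\alpha-1|}$ for all $k$, and Theorem 7 gives the upper bound.

For the lower bound, apply Proposition 9. If $\alpha<1$, then $m_1\le(N-1)^{\alpha-1}$. If $\alpha>1$, then $m_k\le k^{1-\alpha}$, and we take $k=\lfloor N/2\rfloor$. If $\alpha=1$, it suffices that the slowdown is at least 1.

For (b), the intervals $[k,2k-1]$ with $k=1,2,4,\dots,2^{\lfloor\log N\rfloor-1}$ are disjoint. One of them has $m_k\le1/\lfloor\log N\rfloor$. □

## 6 Calibration of the clocks

Lemma 5 suggests that agent $h$ should call at rate $d_h$. This number is defined through the unknown weights $w_{ih}$, but the agents can measure it by running the algorithm itself.

They agree on a reference agent $o$, an amplitude $\eta>0$, and when to start and stop. The demands must stay constant in between. The procedure is as follows.

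1. Every agent $i$ stores its injection $q_i(0)$ and its reading $u_i(0)$.
2. The agents run the harmonic rule with equal clocks for $t_0$ exchanges. In (1) they use the biased readings
$$\tilde u_i=u_i-u_i(0)+\eta\,r_{io}.$$
3. Every agent $h$ computes
$$\hat d_h=2\cdot\mathbb 1_{h\ne o}+\frac{q_h(t_0)-q_h(0)}{\eta}.$$
It sets its clock rate to $\max\{\hat d_h,1/2\}$ and restores its injection.

Each agent uses only its own resistances, and an exchange transmits only the two readings. Let $r_{\min}$ and $r_{\max}$ be the extreme resistances between distinct agents, and let $\kappa\ge r_{\max}/r_{\min}$.

**Theorem 11.** *Consider any grid with $N\ge4$ agents. Let $0<\delta<1$ and*
$$t_0\ge256\,\ell^4SN\,\ln(8N^2\kappa/\delta).$$
*With probability at least $1-\delta$, the procedure produces clocks for which the harmonic rule satisfies*
$$1-R\ \ge\ \gamma\ \ge\ \frac1{12\,\ell^2(N-1)} .$$
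*In that event, for any constant demands and any initial state, $\lceil12\ell^2N\ln(1/\varepsilon)\rceil$ further exchanges reduce the expected excess cost to at most $\varepsilon$ times its initial value.*

*Proof.* Let $\rho_i=r_{io}$. Since $r_{ho}-r_{io}=2G^h_{io}-r_{ih}$, Lemma 2(c) gives
$$(L\rho)_h=\sum_iw_{ih}(r_{ho}-r_{io})=2\cdot\mathbb 1_{h\ne o}-d_h .\tag{10}$$
This is a form of a known identity for resistance matrices [2].

During the calibration, the vector
$$\tilde x=L\tilde u=q-q(0)+\eta L\rho$$
follows the recursion (1), with readings $\tilde u$. By (10), $\tilde x(t_0)=\eta(\hat d-d)$. The triangle inequality and (5) bound the initial energy:
$$\mathcal E(\eta\rho)\le\eta^2\sum_{i<j}w_{ij}r_{ij}^2\le\eta^2Nr_{\max}.$$

The Cauchy–Schwarz inequality gives $\tilde x_h^2\le L_{hh}\,\mathcal E(\tilde u)$, and $L_{hh}\le d_h/r_{\min}\le2N/r_{\min}$. Proposition 1 and Theorem 7 now yield
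$$\mathbb E\max_h(\hat d_h-d_h)^2\le2N^2\kappa\,\exp\Big(-\frac{t_0}{256\,\ell^4SN}\Big)\le\frac\delta4 .$$
By Markov's inequality, with probability at least $1-\delta$ we have $|\hat d_h-d_h|\le1/2$ for all $h$.

In that event $\hat d_h\ge d_h/2\ge1/2$. Exchanges conserve the total injection, so $\sum_h\hat d_h=2(N-1)$. Agent $h$ is therefore the caller with probability at least $d_h/(4(N-1))$. By (2) and Lemma 5, the expected gain is at least
$$\frac1{4\ell(N-1)}\sum_hd_hQ_h\ge\frac{\mathcal E(u)}{12\ell^2(N-1)} .$$
The remaining claims follow from Proposition 1. □

By Corollary 10(b), this worst-case guarantee is within a factor $O(\log N)$ of the best possible for any rank law and any clocks. The calibration need not be repeated when the demands change.

### 6.1 A sparse communication graph

The agents can also draw their contacts once and keep them.

**Corollary 12.** *Suppose that the calibration has succeeded, and let $0<\delta<1$. Put $a_i=\hat d_i/(2(N-1))$ and $M=96\ell^2N\ln(N/\delta)$. Let each agent $i$ draw $\lceil Ma_i\rceil$ independent contacts by the harmonic rule, and afterwards call a uniformly chosen entry of this list, keeping its calibrated clock.*

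*The resulting graph has at most $M+N$ links. With probability at least $1-\delta$, the resulting strategy has slowdown at most $24\ell^2$.*

*Proof.* The number of links is at most $\sum_i\lceil Ma_i\rceil\le M+N$.

For the rate we use the matrix Chernoff bound [18]. Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb EZ)$. Then
$$\mathbb P[\lambda_{\min}(Z)\le\mu/2]\le n\,e^{-\mu/(8b)} .$$

Let each contact $j$ drawn by $i$ contribute $(a_i/\lceil Ma_i\rceil)\,v_{ij}v_{ij}^T$, acting on $\mathbf 1^\perp$, with $v_{ij}$ as in Proposition 1. Then $\lambda_{\min}(Z)$ is the value of $\gamma$ for the new strategy. We may take $b=1/M$, and Theorem 11 gives $\mu\ge1/(12\ell^2(N-1))$. The failure probability is therefore at most $\delta$. □

## 7 Conclusion

The conflict observed in [3] between short and long links has a resolution that does not depend on the grid: give about the same attention to each dyadic range of ranks. With equal clocks, this loses a factor of at most $2^{\sqrt{2\log N}}$, up to logarithms, and no local rule has a better worst case. One further number per agent reduces the loss to $O(\log^2N)$, and the agents can obtain that number from the algorithm itself.

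The results are scaling laws, and their constants are too large to be informative on small feeders. The worst-case slowdown with calibrated clocks is determined only between the orders $\log N$ and $\log^2N$. Theorem 8 does not cover larger clusters or rules that adapt to past readings. Errors in the resistances or readings, operating limits, and the nonlinear power flow equations are outside the model analyzed here.
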